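# Polynomially Correlated Subset Sum with Small Weights is Quasi-NP-Hard below the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ integer weights in $[0,W]$, with repetitions allowed, we ask for a subset whose first $m$ power sums take prescribed values. Let $n\le W^3$ and $m=\lceil W^\alpha\rceil$. For $\alpha>1/2$, a known argument solves the problem in time polynomial in $W$. We prove that this exponent is sharp unless NP has quasi-polynomial time algorithms: for every $0<\alpha<1/2$, the problem cannot then be solved even in time quasi-polynomial in $W$. For small $\alpha$ it is NP-complete under disjunctive reductions, with the weights written in unary.

## 1 Introduction

Consider the following integer program, in which every constraint is a power of the same weights $a_i\in\{0,\dots,W\}$:

$$\sum_{i=1}^n a_i^j x_i=b_j\qquad(0\le j<m)$$
$$x_i\in\{0,1\}$$

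Weights may repeat, and $0^0=1$. For a rational $0<\alpha<1$, let $\mathcal P_\alpha$ be the feasibility problem with $n\le W^3$ and $m=\lceil W^\alpha\rceil$. The bound $W$ is given in unary and the $b_j$ in binary.

This program arises from polynomially correlated knapsack. Karande [Kar09] proved that knapsack is NP-complete when the values are a fixed power of the weights, by clustering the weights around a large number $C$. For such weights, prescribing the total value $\sum(C+a_i)^{m-1}x_i$ amounts to prescribing the $m$ power sums above. He remarks that his hardness result needs large numbers, and that his problem gets easier as the exponent grows. We ask the corresponding questions about power sums. Can the powers alone create hardness when the $a_i$ are small? How many powers make the problem easy?

The closest earlier work is on *Moments Subset Sum*. Gandikota, Ghazi and Grigorescu [GGG16] proved NP-hardness for $O(\log n/\log\log n)$ power sums, and hardness under quasi-polynomial reductions for $O(\log n)$. They work over the rationals and large prime fields, with exponentially large numbers. Wan and Zhang [WZ26] continue this line over finite fields. We know of no earlier hardness result for polynomially bounded integer weights. For such weights, dynamic programming takes time $(nW)^{O(m^2)}$, which is quasi-polynomial in the whole range of [GGG16].

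**Theorem 1.1** *Let $0<\alpha<1$ be rational.*

(a) *If $\alpha>1/2$, then $\mathcal P_\alpha$ is in P.*

(b) *If $\alpha<1/2$, then $\mathcal P_\alpha$ has no quasi-polynomial time algorithm, unless every problem in NP has one.*

(c) *There is an absolute $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $\mathcal P_\alpha$ is NP-complete under polynomial-time disjunctive reductions.*

A disjunctive reduction, as in [Kar09], outputs a list of instances and asks whether at least one is feasible. Part (a) is the peak-polynomial argument of [KR97] and [BEK99], included for completeness. Our contribution is (b) and (c).

The proof proceeds as follows. We encode three-dimensional matching in residues modulo three primes. As in [GGG16], auxiliary items must correct the remaining power sums. The barrier identified there is the explicit construction of solutions to the Prouhet–Tarry–Escott problem. We avoid it by proving only that the corrections *exist*, and offering every item they might use.

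Section 3 proves the existence statement. It starts from the classical pigeonhole construction [BP32], and uses resultants of cyclotomic polynomials in the spirit of [BV87]. Section 4 deduces (c). Section 5 places the construction at the end of a long interval of further auxiliary items, which gives (b).

**Notation.** For $v=\sum v_az^a$ and a sequence $\psi$, put $\langle v,\psi\rangle=\sum v_a\psi(a)$. The support and norms of $v$ are those of its coefficient vector. A *shift* of $v$ is $z^jv$ with $j\ge0$. We write $\operatorname{ord}_dv$ for the multiplicity of the cyclotomic polynomial $\Phi_d$ in $v$. For $\zeta\neq0$, we have $(z-\zeta)^h\mid v$ if and only if $\langle v,\zeta^af(a)\rangle=0$ for all polynomials $f$ of degree less than $h$.

A *box instance* asks for an integer polynomial $F$ of degree at most $W$, divisible by $(z-1)^m$, with given bounds $l_a\le F_a\le l'_a$. This is our program with $l'_a-l_a$ items of weight $a$ and $b_j=-\sum l_aa^j$. If $n\le W^3$ and $m\ge W^\alpha$, raising the bound $W$ makes it an instance of $\mathcal P_\alpha$.

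## 2 $\mathcal P_\alpha$ is in P for $\alpha>1/2$

For $0<\rho<1$, rescale the Chebyshev polynomial $T_h$ to

$$C_{h,\rho}(y)=T_h\!\left(\frac{1+\rho-2y}{1-\rho}\right)\Big/\,T_h\!\left(\frac{1+\rho}{1-\rho}\right).$$

Its roots lie in $[\rho,1]$, and $C_{h,\rho}(0)=1$. On $[0,1]$ it is bounded by $1$, so its derivative is bounded by $2h^2$ by Markov's inequality. Since $\operatorname{arccosh}\frac{1+\rho}{1-\rho}\ge2\sqrt\rho$,

$$|C_{h,\rho}(y)|\le2e^{-2h\sqrt\rho}\qquad(\rho\le y\le1).\tag{1}$$

Take $C=C_{m-1,1/W}$. For any solution, $\sum_iC(a_i/W)x_i$ can be computed from the $b_j$. By (1), for large $W$ it is within $1/3$ of the number of selected items of weight $0$. Round it, subtract those items from the targets, and repeat with $C((a-1)/W)$, $C((a-2)/W)$, and so on. This gives the only possible number of selected items of each weight, and we check that candidate. This proves Theorem 1.1(a).

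## 3 A special family of polynomials

Throughout this section $k$ is large, and all implied constants are absolute. We fix the following data.

- $Q=p_1p_2p_3$ is a product of distinct primes in $[k^5,2k^5]$, and $S=k^{20}$.
- $1\le r\le k$ and $B=\{a\ge0: a\bmod Q\in\{0,\dots,r-1\}\}$. We write $\mathbb Z[B]$ for the integer polynomials supported on $B$.
- $u_0,u_1$ are nonzero polynomials with coefficients in $\{0,\pm1\}$. They satisfy $u_0(0)\ne0$, $\deg u_0\le k$ and $\deg u_1\le T$, where $T\ge k$.
- $\gamma$ is the monic gcd of all $u_i(z^s)$ with $i\in\{0,1\}$ and $S\le s<2S$.
- $G\ge1$ is an integer such that every root of $\gamma$ has multiplicity at most $Gr$.
- $P\ge k^cT$, where $c\ge22$ is a sufficiently large absolute integer.

The *generators* are the shifts of these $u_i(z^s)$ that have degree less than $P$. The *cost* of $v$ is the least $\ell_1$-norm of the coefficients in an expression of $v$ as a real combination of generators. In particular $\|v\|_\infty\le\operatorname{cost}(v)$.

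**Lemma 3.1** *Let $y\in\gamma\mathbb Z[z]+\mathbb Z[B]$ be supported in $[P/3,2P/3]$. There is $v\in\gamma\mathbb Z[z]$ of degree less than $P$ with $v-y\in\mathbb Z[B]$ and*
$$\operatorname{cost}(v)\le k^c\left(\|y\|_1+P^2Q^G\right).$$

The next five lemmas prepare the proof.

**Lemma 3.2**

(i) *Every root of $\gamma$ is a root of unity of order at most $k$. For $d\le k$ we have $\operatorname{ord}_d\gamma=\min\{\operatorname{ord}_eu_i: e\mid d,\ i=0,1\}$. Any range of at least $k+1$ consecutive positive values of $s$ gives the same gcd.*

(ii) *Suppose polynomials of degree at most $D$ have gcd $g$, and $D'\ge2D$. Their shifts of degree less than $D'$ span all real multiples of $g$ of degree less than $D'$.*

**Proof:** (i) A common root $\xi$ is nonzero. The $k+1$ powers $\xi^s$ are roots of $u_0$, so two coincide, and $\xi$ has some order $d\le k$. Its multiplicity in $u_i(z^s)$ is that of $\xi^s$ in $u_i$, and $\xi^s$ runs through all $d$-th roots of unity.

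(ii) Two generic real combinations $f_1,f_2$ have gcd $g$. Write the given multiple as $A_1f_1+A_2f_2$ with $\deg A_2<\deg f_1$. Both terms then have degree less than $D'$. □

In particular $\gamma\mid u_0$ and $\gamma\mid\gamma(z^Q)$. Let $V$ be the space of real sequences on $\mathbb Z$ satisfying the recurrence with characteristic polynomial $\gamma$. Each $\psi\in V$ has a unique expression
$$\psi(a)=\sum_\zeta\zeta^a\psi_\zeta(a),$$
where $\psi_\zeta$ is a polynomial of degree less than the multiplicity of $\zeta$ in $\gamma$. Call an algebraic number *$p$-integral* if it is integral at every prime above $p$.

**Lemma 3.3** *Let $b\in\mathbb Z$ and let $p$ be a prime factor of $Q$.*

(i) *The map $\psi\mapsto(\psi(b+Qt))_{t\in\mathbb Z}$ is a bijection of $V$.*

(ii) *Suppose $\psi\in V$ is integral at $k$ consecutive terms of $b+Q\mathbb Z$. Then it is integral on that class, all its values lie in $\mathbb Z[1/Q]$, and every $p^i\psi_\zeta^{(i)}(b)$ is $p$-integral.*

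(iii) *Let $f$ have degree less than $\min(k,gr)$. If its derivatives of orders $0,\dots,g-1$ are $p$-integral at $0,\dots,r-1$, then its coefficients are $p$-integral.*

**Proof:** Write $1=sQ+e\,k!$ with integers $s,e$. In $\mathbb Z[1/Q][z]/(\gamma)$, the element $z$ is a unit, and $z^{k!}-1$ and $\nu=z^{Qk!}-1$ are nilpotent. Hence $z=(z^Q)^s(1+\nu)^{e/Q}$, where the binomial series is finite and has coefficients in $\mathbb Z[1/Q]$. So every value of $\psi$ is a $\mathbb Z[1/Q]$-combination of its values on $b+Q\mathbb Z$. The map in (i) lands in $V$ because $\gamma\mid\gamma(z^Q)$, and we have just shown it to be injective.

Integrality propagates along the class because $\gamma$ is monic and $\gamma(0)=\pm1$. The coefficients of the polynomials $\psi_\zeta(b+Qt)$ in $t$ solve a confluent Vandermonde system with nodes $\zeta^Q$. Its determinant is a product of roots of unity, positive integers up to $k$, and differences of nodes. These are all units above $p>k$. This proves (ii).

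Part (iii) is Hermite interpolation at nodes that are distinct modulo $p$. □

**Lemma 3.4** *Let $\psi$ be a real sequence on $[0,P)$ that vanishes at the multiples of $Q$. If $|\langle f,\psi\rangle|\le\eta$ for every generator $f$, then $|\psi(a)|\le k^{O(1)}\eta$ on $[P/3,2P/3]$.*

**Proof:** We first get a crude bound. Take any $4Sk$ consecutive positions in $[0,P)$. The shifts of the $u_0(z^s)$ supported there, together with the monomials $z^{Qt}$ there, span all polynomials supported there. This follows from Lemmas 3.2(ii) and 3.3(i), applied with $u_1=u_0$. All these vectors have entries $0,\pm1$. Cramer's rule therefore gives $|\psi|\le\exp(k^{22})\eta$ on $[0,P)$.

Now put $K=k^{25}$ and
$$\theta(z)=\frac1{S(k+1)^2}\sum_{S\le s<2S}u_0(z^s)u_0(z^{-s}),\qquad \kappa=(1-\theta)^K.$$
On the unit circle, $0\le\theta\le1$. Call $z$ *major* if $|z^i-1|<4(k+1)^2/S$ for some $1\le i\le k$. If $z$ is not major, expanding the product and summing the geometric series gives $\theta(z)\ge1/(2(k+1)^2)$. Then $\kappa(z)\le\exp(-k^{23}/3)$.

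Suppose $\omega^Q=1$ and both $z$ and $\omega z$ are major, with exponents $i$ and $i'$. Then $|\omega^{ii'}-1|\le8k(k+1)^2/S<4/Q$. This forces $\omega^{ii'}=1$, and so $\omega=1$.

Let $\kappa_a(z)=\sum_{\omega^Q=1}\omega^a\kappa(\omega z)$. Then $z^a\kappa_a$ is supported on $Q\mathbb Z$, and
$$1-\kappa_a=\theta\cdot(1+\kappa-\kappa_a)\sum_{i<K}(1-\theta)^i+\kappa(\kappa-\kappa_a).$$
All exponents here have size $k^{O(1)}$, so $\ell_1$-norms are at most $k^{O(1)}$ times maxima on the circle. Multiply by $z^a$ and pair with $\psi$.

The left side gives $\psi(a)$. The first term on the right has cost $k^{O(1)}$. The second is at most $Q\exp(-k^{23}/3)$ on the circle, so by the crude bound it contributes at most $\eta$. □

**Lemma 3.5** *There is an absolute $c_1$ with the following property. Let $J\in V$ have values in $\mathbb Z[1/Q]$. Let $0\le j_e\le\operatorname{ord}_e\gamma$ be integers with $\deg J_\xi<j_e$ whenever $\xi$ has order $e$. Let $d$ maximize $\varphi(d)j_d$, and assume $j=j_d\ge1$. For $\zeta$ of order $d$, let $\beta_\zeta$ be the constant $J_\zeta^{(j-1)}$. Suppose that*

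- *$p^{j+G}\beta_\zeta$ is $p$-integral for all these $\zeta$ and all $p\mid Q$, and*
- *$|J|\le\delta=Q^{-G}k^{-c_1}$ at $k^{c_1}$ consecutive terms of some class modulo $Q$.*

*Then every $\beta_\zeta$ is zero.*

**Proof:** Put $g=\prod_e\Phi_e^{j_e}$ and $g_\zeta=g/(z-\zeta)^j$. We have
$$\langle g/(z-\zeta),J\rangle=\zeta^{j-1}g_\zeta(\zeta)\beta_\zeta\in\mathbb Z[1/Q][\zeta].$$
So $Q^{j+G}g_\zeta(\zeta)\beta_\zeta$ is an algebraic integer. As $J$ is rational, its conjugates are obtained by varying $\zeta$. We show that its norm has absolute value less than $1$.

For $e<e'$, the resultant of $\Phi_e$ and $\Phi_{e'}$ has absolute value $\ell^{\varphi(e)}$ if $e'/e$ is a power of a prime $\ell$, and $1$ otherwise [Apo70]. Also $|\operatorname{disc}\Phi_d|\le d^{\varphi(d)}$. Summing over prime powers $\ell^i$,

$$\begin{aligned}
\log\prod_\zeta|g_\zeta(\zeta)|
&\le j\varphi(d)\log d+\sum_{\ell^i\mid d}j_{d/\ell^i}\,\varphi(d/\ell^i)\log\ell+\sum_{\ell^i\le k}j_{d\ell^i}\,\varphi(d)\log\ell\\
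&\le j\varphi(d)\Big(2\log d+\sum_{\ell^i\le k}\frac{\log\ell}{\varphi(\ell^i)}\Big)\\
&\le c_0\,j\varphi(d)\log k
\end{aligned}$$

for an absolute integer $c_0$. The second step uses the maximality of $d$ and $\varphi(d\ell^i)\ge\varphi(d)\varphi(\ell^i)$. The third is Mertens' estimate.

Next let $D=Qk^{c_0}$. For a root $\xi\ne\zeta$ of $g$, let $n_\xi\le k^2$ be the order of $\xi/\zeta$. With roots repeated according to multiplicity, put
$$\Pi(z)=\big((z/\zeta)^{QD}-1\big)^{j-1}\prod_{\xi\ne\zeta}\frac1{n_\xi}\sum_{i<n_\xi}(z/\zeta)^{Qi}.$$
This is a polynomial in $z^Q$ of degree $k^{O(1)}$, with $\|\Pi\|_1\le2^{j-1}$. It annihilates every component of $J$ other than that of $\zeta$, and
$$\langle z^a\Pi,J\rangle=\zeta^a(QD)^{j-1}\beta_\zeta.$$
Taking $a$ at the start of the given progression yields $|\beta_\zeta|\le\delta D^{1-j}$.

The geometric mean of the absolute values of the conjugates is therefore at most
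$$Q^{j+G}k^{c_0j}\delta D^{1-j}=Qk^{c_0-c_1}<1.\qquad\square$$

**Lemma 3.6** *There is an absolute $c_2$ such that the following holds with $\eta=Q^{-G}k^{-c_2}$. Let $\psi$ be a real sequence on $[0,P)$ that is integral on $B$ and has $|\langle f,\psi\rangle|\le\eta$ for every generator $f$. Then $\psi$ agrees on $B\cap[0,P)$ with a single element of $V$.*

**Proof:** Fix $0\le b<r$. A generator $z^ju_i(z^s)$ with $Q\mid s$ and $j\equiv b\pmod Q$ pairs with $\psi$ to an integer, which must be $0$. By Lemma 3.2, $\psi(b+Qt)$ satisfies the recurrence $\gamma$. By Lemma 3.3, $\psi$ agrees on this class with some $I_b\in V$ whose values lie in $\mathbb Z[1/Q]$.

Put $J_b=I_b-I_0$. Lemma 3.4, applied to $\psi-I_0$, gives $|J_b|\le k^{O(1)}\eta$ on the class of $b$ within $[P/3,2P/3]$.

Suppose that not all $J_b$ vanish. Let $j_e\ge0$ be least such that $\deg(J_b)_\xi<j_e$ for all $b$ and all $\xi$ of order $e$. Choose $d$ and $j$ as in Lemma 3.5. Let $\zeta$ have order $d$, let $p\mid Q$, and put $f=(I_0)_\zeta$.

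For $i\ge j$, the $i$-th derivatives of $f$ and $(I_b)_\zeta$ coincide. So $p^if^{(i)}(b)$ is $p$-integral for *every* $0\le b<r$. By Lemma 3.3(iii), $p^{j+G}f^{(j)}$ has $p$-integral coefficients. The same holds for $p^{j+G}f^{(j-1)}$, since $p^{j-1}f^{(j-1)}(0)$ is $p$-integral and $p>k$. Hence
$$p^{j+G}(J_b)_\zeta^{(j-1)}=p^{j+G}\Big((I_b)_\zeta^{(j-1)}(b)-f^{(j-1)}(b)\Big)$$
is $p$-integral. Lemma 3.5 now makes it zero for all $b$ and $\zeta$. This contradicts the minimality of $j_d$. □

**Proof of Lemma 3.1:** The generators span the space $E$ of real multiples of $\gamma$ of degree less than $P$. Its orthogonal complement is the restriction of $V$ to $[0,P)$. Give $E$ the Euclidean norm defined like the cost, with $\ell_2$ in place of $\ell_1$. Let $E_B$ be the subspace supported on $B$, and let $\Lambda=E_B\cap\mathbb Z[z]$, a full lattice in $E_B$.

We claim that every nonzero vector of the dual lattice has norm greater than $\eta$. Take one of norm at most $\eta$. Extend it to $E$ with the same norm, and represent it by a real sequence $\psi$. Since $\Lambda$ is primitive, the original functional is also represented by an integer sequence $\psi'$. Then $\psi-\psi'$ is orthogonal to $E_B$, so it agrees on $B\cap[0,P)$ with an element of $V$. Subtracting that element makes $\psi$ integral on $B$. By Lemma 3.6, the functional is zero.

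In rank $n'$, the covering radius of a lattice times the minimum of its dual is at most $n'/2$ [Ban93]. There are at most $2SP$ generators. So every point of $E_B$ is within cost $k^{O(1)}P^2Q^G$ of $\Lambda$.

By hypothesis there is $v_0\in\gamma\mathbb Z[z]$ with $v_0-y\in\mathbb Z[B]$. Reducing $v_0-y$ modulo $\gamma(z^Q)$, we may assume $\deg v_0<P$. By Lemma 3.4 and linear programming duality, there is $v_1\in E$ of cost at most $k^{O(1)}\|y\|_1$ with $v_1-y$ supported on multiples of $Q$. Thus $v_1-v_0\in E_B$. Round it to a nearby point of $\Lambda$ and add $v_0$. □

## 4 $\mathcal P_\alpha$ is NP-complete for small $\alpha$

Three-dimensional matching asks whether $\mathcal T\subseteq\{0,\dots,N-1\}^3$ has a *perfect matching*, a subset using each value exactly once in each coordinate. It is NP-complete [GJ79]. We may assume that $N$ is large.

Keep the notation of Section 3, with $k\ge N$. Let $L$ be coprime to $Q$, with $LQ<P/3$. For a triple $\tau$, let $a(\tau)$ be the least integer $a\ge P/3$ with
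$$a\equiv0\pmod L,\qquad a\equiv r+\tau_i\pmod{p_i}\quad(i=1,2,3).$$
These positions are distinct and lie outside $B$. For $M\subseteq\mathcal T$ put
$$y_M=\sum_{\tau\in M}z^{a(\tau)}-\sum_{i<N}z^{a(i,i,i)}.$$
The polynomials $y_M$ form a box.

**Lemma 4.1**

(i) *If some $v\in y_M+\mathbb Z[B]$ has $\operatorname{ord}_dv\ge r+N$ for some $d\mid L$, then $M$ is a perfect matching.*

(ii) *Let $\Gamma\in\mathbb Z[z]$ be a monic divisor of $\gamma$. Suppose $\operatorname{ord}_d\Gamma\le2r$ for $d\mid L$ and $\operatorname{ord}_d\Gamma\le r$ otherwise. If $M$ is a perfect matching, then $y_M\in\Gamma\mathbb Z[z]+\mathbb Z[B]$.*

(iii) *$Q^G\mathbb Z[z]\subseteq\gamma\mathbb Z[z]+\mathbb Z[B]$.*

**Proof:** (i) Fix $i$ and $0\le e<N$, and let $\zeta$ have order $d$. Pair $v$ with $\zeta^a\prod_b(a-b)$, where $0\le b<r+N$ and $b\ne r+e$. The result is zero. Modulo $p_i$, only positions congruent to $r+e$ contribute, and $\zeta^a=1$ at all of them. So the number of $\tau\in M$ with $\tau_i=e$ is $1$ modulo $p_i$. It is at most $N^2<p_i$, so it equals $1$.

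(ii) By Lemma 3.3(i), the image of $\mathbb Z[B]$ has finite index in $\mathbb Z[z]/(\Gamma)$. It is therefore enough to show $\langle y_M,\psi\rangle\in\mathbb Z$ for every $\psi$ that satisfies the recurrence $\Gamma$ and is integral on $B$.

This number lies in $\mathbb Z[1/Q]$. Fix $p\mid Q$ and apply Lemma 3.3(ii) and (iii). If $\zeta^L\ne1$, then $\psi_\zeta$ has $p$-integral coefficients. If $\zeta^L=1$, then $p\psi_\zeta$ does. In that case, on multiples of $L$, the value $\zeta^a\psi_\zeta(a)$ modulo $p$-integers depends only on $a\bmod p$. The coefficients of $y_M$ sum to zero on each class modulo $p$. Hence $\langle y_M,\psi\rangle$ is $p$-integral.

(iii) Use the same criterion with $\Gamma=\gamma$. Every $p^{G-1}\psi_\zeta$ has $p$-integral coefficients, so $Q^G\psi$ is integral. □

**Proof of Theorem 1.1(c):** Membership in NP is clear. Let $k=N^3$. There are $2^{k+1}$ subsets of $\{0,\dots,k\}$, but only $2^{O(N^2\log N)}$ possibilities for their first $4N$ power sums. Subtract two subsets with equal sums and divide by a power of $z$. This gives $u_0$ as in Section 3, with $m=\operatorname{ord}_1u_0\in[4N,k]$.

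Take $u_1=u_0$, $T=k$, $r=\lceil m/2\rceil$, $G=2$, $P=k^{c+1}$ and any admissible primes. By Lemma 3.2, $\operatorname{ord}_d\gamma\le m=\operatorname{ord}_1\gamma$ for all $d$. Let $L$ be the lcm of the $d$ with $\operatorname{ord}_d\gamma>r$.

Every prime power $\ell^i\mid L$ has $\operatorname{ord}_{\ell^i}u_0>r$, again by Lemma 3.2, and $\Phi_{\ell^i}(1)=\ell$. So $L^r$ divides the nonzero integer $u_0^{(m)}(1)/m!$, whose absolute value is at most $k^{m+1}$. Hence $L\le k^3$.

Consider the box instance that asks for a multiple of $(z-1)^m$ of the form $y_M+f$, where
$$f\in\mathbb Z[B],\qquad\deg f<P,\qquad\|f\|_\infty\le k^c(2N+P^2Q^2).$$
If $\mathcal T$ has a perfect matching, this instance is feasible by Lemmas 4.1(ii) and 3.1.

The instance depends on $u_0$ only through $m$ and $L$. The reduction outputs it for all $4N\le m\le k$ and $L\le k^3$. If any of these is feasible, Lemma 4.1(i) with $d=1$ gives a perfect matching. Each has $k^{O(1)}$ items, weights $k^{O(1)}$, and $m\ge k^{1/3}$. So each is an instance of $\mathcal P_\alpha$ for all sufficiently small $\alpha$. □

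## 5 $\mathcal P_\alpha$ is hard for every $\alpha<1/2$

Fix a rational $0<\varepsilon<1/4$ with $\alpha(2+3\varepsilon)\le1$. Implied constants may now depend on $\varepsilon$. For a matching instance with $N$ large, put
$$\lambda=\lceil2\log_2N\rceil,\qquad h=2^\lambda,\qquad k=\lceil100/\varepsilon\rceil h^2,$$
$$T=2^{\lambda^8},\qquad m=2^{\lambda^{10}},\qquad\rho=(h/m)^2,\qquad D=\lfloor h/(100\lambda^{10})\rfloor.$$

The matching will be encoded near $0$, followed by a gap and then a long interval of auxiliary items. The gap has relative length about $\rho$. We show that the long interval relaxes the $m$ constraints enough for Section 3 to apply, while at least $D$ of them remain in force.

**Lemma 5.1** *There are an integer $w\in[m^{2+\varepsilon},m^{2+2\varepsilon}]$ and multiples $F_i=u_i+R_i$ of $(z-1)^m$, for $i=0,1,2$, with coefficients in $\{0,\pm1\}$, such that:*

- *$u_i\ne0$, $\deg u_i\le T$, and $R_i$ is supported in $[\rho w/2,w]$;*
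- *$u_0(0)\ne0$ and $\deg u_0\le k$;*
- *$\operatorname{ord}_du_1=O(h/\lambda^3)$ for all $d$;*
- *the $d$ with $\operatorname{ord}_du_2>D/2$ have lcm at most $T$.*

**Proof:** Let $w_0=\lfloor m^{2+2\varepsilon}\rfloor$ and $w_{j+1}=\lfloor(1-\rho)w_j\rfloor$. Keep the terms that are at least $m^{2+\varepsilon}$. Their number is $J\ge\varepsilon\ln m/(3\rho)$.

Let $A\subseteq[0,T]$ consist of at least $k$ integers. Call $j$ *good* for $A$ if there is a multiple $u+R$ of $(z-1)^m$ with coefficients $0,\pm1$, where $u\neq0$ is supported on $A$ and $R$ is supported in $[\rho w_j,w_j]$.

Fewer than $J/4$ indices are bad. Otherwise the disjoint blocks $w_j-A$ with $j$ bad contain at least $kJ/4>3m^2\log_2m$ points. Subsets of $[0,w_0]$ have at most $m^{3m^2}$ vectors of first $m$ power sums. So some nonzero multiple of $(z-1)^m$ with coefficients $0,\pm1$ is supported on these blocks. Take the largest $w_j$ whose block it meets, and reflect by $a\mapsto w_j-a$. This shows that $j$ is good, a contradiction.

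Thus any three sets $A$ have a common good index, which defines $w$. For $u_0$, use $\{0,\dots,k\}$ and then divide by a power of $z$.

For $u_1$ and $u_2$, take $q=1$ and $q=\lambda^{15}$ respectively, and put $\sigma=q\lambda^8/(10k)$. Let $A$ consist of runs of $q$ consecutive integers starting at the points
$$\lceil\sqrt T e^{\sigma i}\rceil,\qquad0\le i<\lceil k/q\rceil.$$
These runs are disjoint and lie in $[0,T]$, and $k\le|A|\le2k$. Given the resulting $u$, let $z^av(z)$ be its part on the last run it meets, so $v\ne0$ and $\deg v<q$. All earlier runs lie below $(1-\sigma/2)a$.

Put $H=\lceil\ln(8k)/\sqrt\sigma\rceil=O(h/(\lambda^3\sqrt q))$. Suppose $\operatorname{ord}_du>H$, and let $\zeta$ have order $d$. Then $u$ pairs to zero with the sequence
$$y\mapsto\zeta^y\,C_{H,\sigma/2}\big(1-y/(a+q)\big).$$
By (1), the earlier runs contribute less than $1/2$. By the derivative bound, the last run contributes $\zeta^av(\zeta)$ with error at most $2H^2q^2/\sqrt T<1/2$. So all conjugates of the algebraic integer $v(\zeta)$ have modulus less than $1$, and $\Phi_d\mid v$. Therefore
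$$\sum_{d:\ \operatorname{ord}_du>H}\varphi(d)<q.$$

For $q=1$ there is no such $d$. For $q=\lambda^{15}$ we have $H\le D/2$. Since $\varphi(d)=\Omega(d/\log 2d)$, there are $O(\lambda^{7.5}\log\lambda)$ such $d$, each of size $\lambda^{O(1)}$. Their lcm is at most $T$. □

Define $S$ and $\gamma$ from $u_0,u_1$ as in Section 3. Fix $G=O(\lambda^7)$ such that $\operatorname{ord}_d\gamma\le GD/2$ for all $d$. For a sufficiently large constant $c_3$, put
$$W=6Sw,\qquad Y=\lfloor S\rho w/2\rfloor,\qquad Z=T^{c_3},\qquad P_t=4^tk^cT.$$
We use only $0\le t\le\lceil4\ln k\rceil$. In this range $P_t=T^{O(1)}$, $P_t<Y$ and $Z^t=m^{o(1)}$. Also $W\le m^{2+3\varepsilon}$.

A *relation of level $t$* is an integer multiple $u+R$ of $(z-1)^m$ with
$$\deg u<P_t,\qquad\|u\|_\infty\le Z^t,\qquad\operatorname{supp}R\subseteq[Y,5Sw+P_t],\qquad\|R\|_\infty\le WZ^t.$$
We call $u$ its *head*. The levels are nested. Level $0$ contains $F_i(z^s)$ for $i=0,1,2$ and $S\le s<2S$.

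**Lemma 5.2** *Every head is divisible by $(z-1)^D$.*

**Proof:** Let $C(a)=C_{m/2,\rho/16}(a/W)$ and $U=W/m^2\ge m^\varepsilon$. By (1), $|C|\le2e^{-h/4}$ on $[Y,W]$. The roots of $C$ are positive, and their reciprocals sum to $|C'(0)|\le1/(2U)$. So $|C(a)|\ge1/2$ for complex $|a|\le U$, and the $i$-th Taylor coefficient of $1/C$ at $0$ has modulus at most $2U^{-i}$.

Let $A$ be the Taylor polynomial of $1/C$ of degree $D-1$. Then $|AC-1|\le4(P_t/U)^D$ on $[0,P_t]$, and $|A|\le W^D$ on $[0,W]$. For $j<D$, the polynomial $a^jAC$ has degree less than $m$, so it pairs to zero with $u+R$. Hence
$$\Big|\sum_au_aa^j\Big|\le4\|u\|_1(P_t^2/U)^D+2\|R\|_1W^{2D}e^{-h/4}<1.$$
Here we used $P_t^2\le\sqrt U$, $W\le m^3$ and $\|u\|_1,\|R\|_1\le W^3$. The sum is an integer, so it is zero. □

**Lemma 5.3** *Take $P=P_t$ in Section 3, and let $v\in\gamma\mathbb Z[z]$ have degree less than $P$. There is an integer polynomial $R$ supported in $[Y,5Sw]$ with $(z-1)^m\mid v+R$ and $\|R\|_\infty\le\operatorname{cost}(v)+W$.*

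**Proof:** Let $g$ be the monic gcd of the $F_i(z^s)$ with $i=0,1$ and $S\le s<2S$. It is divisible by $(z-1)^m$. It divides $F_0(z^S)$, so it has integer coefficients and $g(0)=\pm1$.

In a cheapest expression for $v$, replace each $u_i$ by $F_i$. This gives a real multiple $v+R'$ of $g$, with $R'$ supported in $[Y,3Sw]$ and $\|R'\|_\infty\le\operatorname{cost}(v)$. Since $z$ is a unit in $\mathbb Z[z]/(g)$, there is also an integer $R''$ supported in $[Y,Y+\deg g)$ with $g\mid v+R''$.

By Lemma 3.2(ii), $z^{-Y}(R'-R'')$ is a real combination of at most $4Sw$ shifts of the $F_i(z^s)$, each of degree less than $4Sw$. Round the coefficients of this combination to integers, multiply by $z^Y$, and add $R''$. The result is the required $R$. □

We do not know exactly which divisibility conditions hold for all heads. The next argument finds a level at which they are nearly stable, and fits the encoding to that level.

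Given $w,t,r,L$ and the three primes, let $\mathcal Y$ be the box instance that asks for a relation of level $t+1$ whose head lies in $y_M+\mathbb Z[B]$ for some $M\subseteq\mathcal T$. Here $y_M$ is defined with $P=P_{t+1}$. This instance has $W^{2+o(1)}$ items and $m\ge W^\alpha$.

**Lemma 5.4** *Let $w$ be as in Lemma 5.1. There are $t<\lceil4\ln k\rceil$, $r\le k$, $L\le T$ and admissible primes such that every solution of $\mathcal Y$ has $M$ a perfect matching, and $\mathcal Y$ is feasible if $\mathcal T$ has a perfect matching.*

**Proof:** Let $\mu_t(d)$ be the minimum of $\operatorname{ord}_du$ over heads of level $t$, and let $\mu_t=\max_d\mu_t(d)$. Then $\mu_t(d)\le\operatorname{ord}_d\gamma$. By Lemma 5.2, the nonincreasing sequence $\mu_t$ stays in $[D,k]$. So some $t<\lceil4\ln k\rceil$ has $\mu_{t+1}\ge\frac34\mu_t$. Fix this $t$ and put
$$r=\lceil\mu_t/2\rceil,\qquad L=\operatorname{lcm}\{d:\mu_t(d)>r\},\qquad\Gamma=\prod_{d\le k}\Phi_d^{\mu_t(d)}.$$
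Using the head $u_2(z^s)$ with $s$ coprime to $d$, we get $\mu_t(d)\le\operatorname{ord}_du_2$ for $d\le k$. As $r\ge D/2$, it follows that $L\le T$ and $\operatorname{ord}_d\gamma\le Gr$. No prime factor of $L$ exceeds $k$.

For each $d\le k$, choose a relation $H_d$ of level $t$ whose head $f_d$ has $\operatorname{ord}_df_d=\mu_t(d)$. The resultant of $\Phi_d$ and $f_d/\Phi_d^{\mu_t(d)}$ is a nonzero integer. It divides the norm of the $\mu_t(d)$-th Taylor coefficient of $f_d$ at a root of $\Phi_d$. So its absolute value is at most $(\|f_d\|_1P_t^k)^k$.

These resultants have at most $k^3\lambda^{O(1)}$ prime factors in all. Choose $p_1,p_2,p_3\in[k^5,2k^5]$ avoiding them. Modulo each $p_i$, the polynomials $\gamma/\Gamma$ and $f_d/\Gamma$ $(d\le k)$ then have no common factor. Consequently, in $\mathbb Z[z]$,
$$\Gamma\in(\gamma,f_1,\dots,f_k,Q^G).\tag{2}$$

- **Every solution gives a matching.** Choose $d$ with $\mu_{t+1}(d)=\mu_{t+1}$. Since $\mu_t\ge D\ge4N+4$, we have $\mu_t(d)\ge\mu_{t+1}(d)\ge r+N$. So $d\mid L$, and every head of level $t+1$ is divisible by $\Phi_d^{r+N}$. Lemma 4.1(i) applies.

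- **A matching gives a solution.** Let $M$ be a perfect matching. By Lemma 4.1(ii), (iii) and equation (2), there are $A_d\in\mathbb Z[z]$ with
$$y=y_M-\sum_dA_df_d\in\gamma\mathbb Z[z]+\mathbb Z[B].$$
Only the class of $A_d$ modulo $(\gamma,Q^G)$ matters, and $z$ is a unit modulo $\gamma$. So we may take $\|A_d\|_\infty\le Q^G$, with $A_d$ supported on $k$ consecutive positions starting at $\lceil P/3\rceil$. Then $y$ is supported in $[P/3,2P/3]$.

  Since $Q^G=T^{O(1)}$, Lemma 3.1 gives $v\in\gamma\mathbb Z[z]$ with $v-y\in\mathbb Z[B]$ and cost at most $T^{O(1)}Z^t$. The exponent here does not depend on $c_3$. Take $R$ from Lemma 5.3, and form
$$v+R+\sum_dA_dH_d.$$
This is a multiple of $(z-1)^m$ whose head lies in $y_M+\mathbb Z[B]$. The coefficients of the head are at most $T^{O(1)}Z^t$ in absolute value, and the others at most $WT^{O(1)}Z^t$. Its support is allowed at level $t+1$, because $\deg A_d\le P_{t+1}-P_t$. For large $c_3$ it solves $\mathcal Y$. □

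**Proof of Theorem 1.1(b):** Suppose $\mathcal P_\alpha$ has a quasi-polynomial time algorithm. Enumerate all admissible choices of $w,t,r,L,p_1,p_2,p_3$. There are $m^{O(1)}$ choices, and each instance $\mathcal Y$ has size $m^{O(1)}$.

For each feasible instance, find a solution by fixing the items one at a time, and read off $M$. Accept if some $M$ found is a perfect matching. This never accepts wrongly, and by Lemma 5.4 it accepts whenever a perfect matching exists. Since $m=2^{O(\log^{10}N)}$, the running time is quasi-polynomial in $N$. □

## 6 Extensions and Other Remarks

**Correlated knapsack.** The hardness transfers to the problem of [Kar09] with values equal to the squares of the weights. Given an instance of $\mathcal P_\alpha$, we may assume $0\le b_j\le nW^m$. Put $C=8n(2W)^{2m}$, and give item $i$ weight $(C+a_i)^m$ and value $(C+a_i)^{2m}$. Take as capacity and required value
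$$\sum_{j<m}\binom mjC^{m-j}b_j+\frac C2\qquad\text{and}\qquad\sum_{j<m}\binom{2m}jC^{2m-j}b_j-\frac{C^{m+1}}2.$$
If the first incorrect power sum is too large, the capacity is exceeded. If it is too small, the value falls short. If all are correct, both constraints hold. So the hardness in Theorem 1.1(b) holds for this knapsack problem even when the weights are $m$-th powers of integers from an interval of length $m^{2+\delta}$. Here $\delta>0$ is any constant and $m$ is part of the input.

**Distinct weights.** For small $\alpha$, NP-hardness survives with distinct weights if the reduction may be randomized. In Section 4, take $W=k^{c'}$ with $c'$ large. Choose uniformly a subset $X$ of $B\cap[0,W]$ and a multiple $j$ of $Q$ in $[0,W-P]$. The items are the elements of $B\cap[0,W]$ and the numbers $j+a(\tau)$ for $\tau\in\mathcal T$. The targets are the power sums of $X$ together with the numbers $j+a(i,i,i)$. Lemma 4.1(i) with $d=1$ applies as before.

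For the converse, let $s(X)$ be the vector of power sums of $X$. Let $\delta_a$ be the total variation distance between its laws given $a\in X$ and given $a\notin X$. Adding $\pm(1,a,\dots,a^{m-1})$ moves the law of $s(X)$ by at most $\delta_a$. By Pinsker's inequality and independence, $\sum\delta_a^2$ is at most twice the entropy of $s(X)$, which is $O(m^2\log W)$.

Let $y_M+f$ be the solution from Section 4. Adding the power sums of $z^jf$ moves the law by at most $\sum|f_a|\delta_{a+j}$. By Cauchy–Schwarz, this has expectation $o(1)$ over $j$. So with probability $1-o(1)$ the translated vector is again $s(X')$ for a subset $X'$, and $X'$ together with $M$ is a solution.

**What remains.** For $\alpha_0<\alpha<1/2$, our reduction takes quasi-polynomial time and uses repeated weights. We have not removed either restriction in that range, and the case $\alpha=1/2$ is open.
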